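# On the Cost of an Unknown Weight in Derivative-Free Projection Methods for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of Ou and Li divides a monotone mapping by a positive weight, and the hyperplane projection step is unaffected by any such weight. We determine what a weight costs. Suppose that $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, has a zero within distance $R$ of the starting point, and becomes monotone after multiplication by an unknown function with values in $[1/\chi,1]$. Put $Q=LR/\epsilon$. For large $Q$, $n\ge Q^2$ and $\ln\chi\le Q^2/\ln^4Q$, we prove that the optimal number of evaluations for a deterministic method to reach $\|F(x)\|\le\epsilon$ is $\Theta(Q\sqrt{1+\ln\chi})$. For larger $\chi$ it lies between constant multiples of $Q^2/\ln^2Q$ and $Q^2$. The accelerated bound is attained by a projection method that knows neither $L$, $\chi$ nor the weight, and the method also applies to variational inequalities on closed convex sets.

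**2020 Mathematics Subject Classifications:** 65K15, 47H05, 65Y20, 90C33

**Key Words and Phrases:** Derivative-free method, line search, pseudo-monotone equations, acceleration, lower bounds

## 1. Introduction

We consider the nonlinear equation
$$F(x)=0,\qquad x\in\mathcal C, \tag{1}$$
where $\mathcal C\subseteq\mathbb R^n$ is nonempty, closed and convex, and only values of $F$ are available. For monotone $F$, the method of Solodov and Svaiter [2] finds a trial point $w=x+\alpha d$ by a line search, and then projects onto the hyperplane through $w$ with normal $F(w)$. The usual line searches have the form
$$-F(w)^Td\ge\gamma\,\theta(w)\,\alpha\|d\|^2 . \tag{2}$$
The classical weights are $\theta=1$ and $\theta=\|F\|$. Ou and Li [3] used a convex combination of the two. Abubakar et al. [1] confined this weight to a bounded interval and combined it with inertia and a Dai–Liao direction, with the aim of accelerating the method. Their analysis gives no rate.

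Condition (2) is the unweighted line search for $F/\theta$, and $F/\theta$ defines the same hyperplanes as $F$. The natural domain of these methods is therefore the following class.

**Definition 1.** Let $\chi\ge1$. A mapping $F$ is *$\chi$-monotone* on $\mathcal C$ if there is a function $\phi:\mathcal C\to[1/\chi,1]$ such that $G=\phi F$ is monotone, that is, $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\mathcal C$.

The weight $\phi$ is unknown and need not be continuous. Such mappings are pseudo-monotone, and positive multiples of monotone mappings also occur in consumer theory [15]. For an example, let $f\ge0$ be convex and $h>0$ concave, both differentiable. Then $G=h^2\nabla(f/h)$ satisfies $G(x)^T(x-y)\ge f(x)h(y)-h(x)f(y)$ and is therefore monotone. So $\nabla(f/h)$ is $\chi$-monotone with $\chi=(\sup h/\inf h)^2$, when this is finite.

Let $F$ be $L$-Lipschitz on $\mathbb R^n$ with a zero within distance $R$ of the starting point, and put $Q=LR/\epsilon$. For $\chi=1$, methods based on Halpern's iteration [5–7] reach $\|F\|\le\epsilon$ in $O(Q)$ evaluations, which is optimal [7, 8]. For $\chi>1$, the best published bound we know is the unaccelerated $O(Q^2)$, which holds for all pseudo-monotone mappings [4]. The recent rates for hyperplane projection steps in [10] are also of order $Q^2$. This raises the question of how much acceleration survives an unknown weight.

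Let $\mathcal N(Q,\chi)$ be the least number of evaluations with which a deterministic method can guarantee $\|F(x)\|\le\epsilon$ on this class, for $\mathcal C=\mathbb R^n$. We prove that, for all large $Q$, all $n\ge Q^2$ and all $\chi\ge1$,
$$c\,\min\Big\{Q\sqrt{1+\ln\chi},\ \frac{Q^2}{\ln^2Q}\Big\}\ \le\ \mathcal N(Q,\chi)\ \le\ C\,\min\Big\{Q\sqrt{1+\ln\chi},\ Q^2\Big\}, \tag{3}$$
with absolute constants $c,C>0$. Thus every bounded weight permits the accelerated order $1/\epsilon$. Taking $\ln\chi=Q^{2s-2}$ gives complexity $\Theta(Q^s)$ for each $s\in[1,2)$. With no bound on the weight, no deterministic choice of direction, inertia or line search improves on $Q^2$ by more than a factor of order $\ln^2Q$.

The closest earlier work is that of Rudomanov et al. [9], on monotone mappings with $\|G'\|\le L_0+L_1\|G\|$. For these, $F=G/(L_0+L_1\|G\|)$ is $1$-Lipschitz, and the weight is a known function of the observed value. At the tolerance $\|G\|\le L_0/L_1$ their upper and lower bounds are $Q^{6/5}$ up to logarithms. Two of our ingredients have counterparts there: the square root of a logarithm appears in their Proposition 3.3, and their hard instance is obtained by inverting a monotone operator. However, their method uses the values of the monotone mapping, which are unavailable here, and their instances do not pass the exponent $6/5$.

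Our algorithm also draws on the extragradient step [16], moving anchors [11], adaptive anchoring [12, 13], and the decay of the gap function under best response dynamics [14]. The passage from a chain to arbitrary deterministic methods is the classical resisting oracle argument [17].

Section 2 presents the algorithm, and Section 3 proves its convergence and complexity. Section 4 constructs a worst-case problem and proves (3). Section 5 concludes.

## 2. Preliminaries and Algorithm

For $x\in\mathcal C$ write $\ell_x(v)=F(x)^T(x-v)$, and let
$$\Gamma=\{x\in\mathcal C:\ \ell_x(v)\le0\ \text{ for all }v\in\mathcal C\}$$
be the solution set of the variational inequality. It contains the solutions of (1), and equals that set when $\mathcal C=\mathbb R^n$. If $F$ is $\chi$-monotone, monotonicity of $\phi F$ gives
$$\ell_x(x^*)\ge0\qquad(x\in\mathcal C,\ x^*\in\Gamma). \tag{4}$$

### 2.1. Proposed projection step

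Given an anchor $z$ and a radius $r>0$, define
$$\omega(v)=r^2+\|v-z\|^2,\qquad \mu(x)=\sup_{v\in\mathcal C}\frac{\ell_x(v)}{\omega(v)} .$$
Then $\mu(x)\ge0$, with equality exactly when $x\in\Gamma$.

**Lemma 1.** *If $\mu(x)>0$, the supremum is attained only at $\Pi(x)=P_{\mathcal C}\big(z-F(x)/(2\mu(x))\big)$, and*
$$\ell_x(v)\le\mu(x)\big(\omega(v)-\|v-\Pi(x)\|^2\big)\qquad(v\in\mathcal C). \tag{5}$$
*In particular, $\|v-\Pi(x)\|^2\le\omega(v)$ whenever $v\in\mathcal C$ and $\ell_x(v)\ge0$.*

*Proof.* The quotient tends to zero at infinity, so a maximizer exists. The quadratic $\mu(x)\omega-\ell_x$ has Hessian $2\mu(x)I$, and its minimum over $\mathcal C$ is zero and is attained at that maximizer. All the claims follow. ∎

Computing $\Pi(x)$ needs no further value of $F$. Indeed, $\mu(x)$ is the root of the increasing scalar function $\mu\mapsto\min_{\mathcal C}(\mu\omega-\ell_x)$, each value of which costs one projection. For $\mathcal C=\mathbb R^n$,
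$$\Pi(x)=z-\big(p+\sqrt{p^2+r^2}\big)u,\qquad u=\frac{F(x)}{\|F(x)\|},\quad p=u^T(z-x),$$
which for $p>0$ is an over-relaxed hyperplane projection of the anchor.

We measure how nearly a point $y$ attains the supremum by
$$\kappa(x,y)=\frac{\ell_x(y)}{\mu(x)\,\omega(y)}\le1 .$$
A subscript $k$ on $\omega,\mu,\Pi,\kappa$ refers to the pair $(z_k,r_k)$.

**Algorithm 1.** *Weight-invariant anchored projection method*

**Initialization.** Choose $x_0\in\mathcal C$, $r_0>0$ and $\epsilon\ge0$. Set $z_0=x_0$, $\beta_{-1}=1/2$ and $k=0$.

**Step 1.** If $12\,r_k\,\mu_k(x_k)\le\epsilon$, return $x_k$.

**Step 2.** For $\beta=2^{-i}\min\{1/2,\,2\beta_{k-1}\}$, $i=0,1,\dots$, compute
$$w=x_k+\beta(\Pi_k(x_k)-x_k),\qquad y=\Pi_k(w),\qquad x^+=x_k+\beta(y-x_k),$$
until
$$\kappa_k(x^+,y)\ge\kappa_k(x_k,y)>0. \tag{6}$$
If $\mu_k$ vanishes at $w$ or at $x^+$, return that point. Otherwise denote the accepted $\beta,y,x^+$ by $\beta_k,y_k,x_{k+1}$.

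**Step 3.** Set
$$z_{k+1}=z_k+\tfrac{\beta_k}{4}(y_k-z_k),\qquad r_{k+1}^2=\big(1-\tfrac{\beta_k}2\big)r_k^2+\tfrac{\beta_k}4\big(1-\tfrac{\beta_k}4\big)\|y_k-z_k\|^2 .$$

**Step 4.** Increase $k$ by one and go to Step 1.

**Remark 1.** The method stores a fixed number of vectors and evaluates $F$ only in $\mathcal C$. Both $\Pi$ and $\kappa$ are unchanged when $F$ is multiplied by a positive function. Hence all weightings of $F$ produce the same iterates, and only the stopping test depends on the weight.

## 3. Convergence Analysis

We use the following assumptions.

**(A1)** $\Gamma$ is nonempty.

**(A2)** $F$ is $\chi$-monotone on $\mathcal C$, with weight $\phi$.

**(A3)** $F$ is $L$-Lipschitz on $\mathcal C$.

Fix $x^*\in\Gamma$ and $R$ with $R^2\ge\|x_0-x^*\|^2+r_0^2$. Write $\bar\mu_k=\mu_k(x_k)$, $a_k=\phi(x_k)\bar\mu_k$, $\ln_+=\max\{0,\ln\}$ and $c_0=1/600$.

**Lemma 2.** *For every $k$, we have $\|x_k-z_k\|^2\le3r_k^2$ and $\omega_{k+1}\ge(1-\beta_k/2)\,\omega_k$. Moreover,*
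$$\omega_{k+1}(\bar x)\le\omega_k(\bar x)-\tfrac14\beta_kr_k^2\qquad(\bar x\in\Gamma). \tag{7}$$
*Consequently $r_k\le R$, $\sum_k\beta_kr_k^2\le4R^2$, and $\|x_k-\bar x\|\le2\sqrt{\omega_k(\bar x)}$.*

*Proof.* We have $x_{k+1}-z_{k+1}=(1-\beta_k)(x_k-z_k)+\frac34\beta_k(y_k-z_k)$. By convexity and induction,
$$\|x_{k+1}-z_{k+1}\|^2\le3(1-\beta_k)r_k^2+\tfrac9{16}\beta_k\|y_k-z_k\|^2\le3r_{k+1}^2 .$$
Step 3 is equivalent to the identity
$$\omega_{k+1}(v)=\big(1-\tfrac{\beta_k}4\big)\omega_k(v)+\tfrac{\beta_k}4\|v-y_k\|^2-\tfrac{\beta_k}4r_k^2 .$$
Since $r_k^2\le\omega_k$, this gives the lower bound on $\omega_{k+1}$. By (4) and Lemma 1, $\|\bar x-y_k\|^2\le\omega_k(\bar x)$, which gives (7). The remaining claims follow from (7) and from $\|x_k-\bar x\|\le\sqrt3\,r_k+\|z_k-\bar x\|$. ∎

**Lemma 3.** *The line search is well defined: condition (6) holds whenever $\beta(1+L/\bar\mu_k)\le c_0$.*

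*Proof.* Drop the index $k$. After translating and rescaling, we may assume $z=0$, $r=1$ and $\mu(x)=1$. The Lipschitz constant becomes $\hat L=L/\bar\mu_k$. Put $\sigma=\beta(1+\hat L)\le c_0$ and $\varphi_a=\ell_a/\omega$.

If $\Delta$ is affine, then $\Delta/\omega$ has supremum norm and Lipschitz constant at most $|\Delta(0)|+\|\nabla\Delta\|$. For the Lipschitz bound, note that $\|\nabla(1/\omega)\|\le1$ and that the gradient of $b^Tv/\omega$ is $(I-2vv^T/\omega)b/\omega$. Hence, for $a,a'\in\mathcal C$ of norm at most $2$, the function $\varphi_{a'}-\varphi_a$ has supremum norm and Lipschitz constant at most
$$e(a,a')=3\hat L\|a'-a\|+|F(a)^T(a'-a)| .$$
For such $a$ with $\mu(a)>0$, Lemma 1 with $v=a$ gives $\|\Pi(a)\|\le2+\sqrt5<5$, so $\omega(\Pi(a))\le26$.

Let $y^0=\Pi(x)$. Since $\|x\|\le\sqrt3$, we have $\|w-x\|\le2\beta$ and $\|w\|\le2$. Also $|F(x)^T(w-x)|=\beta\omega(y^0)$, so $e(x,w)\le26\sigma$. It follows that
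$$\tfrac34\le\mu(w)\le\tfrac54,\qquad \kappa(x,y)=\varphi_x(y)\ge1-52\sigma>0,\qquad\|x^+\|\le\sqrt3+7\beta\le2 .$$

Put $\delta=\|y-y^0\|\le10$. Then $|\omega(y)-\omega(y^0)|\le10\delta$, and the maximizing properties of $y$ and $y^0$ give
$$F(w)^T(y-y^0)\le\mu(w)\big(\omega(y^0)-\omega(y)\big)\le13\delta,\qquad F(x)^T(y-y^0)\ge\omega(y^0)-\omega(y)\ge-10\delta .$$
As $\|F(w)-F(x)\|\le2\sigma$, we obtain $|F(w)^T(y-y^0)|\le13\delta$. Since $x^+-w=\beta(y-y^0)$, this gives $e(w,x^+)\le13\sigma\delta$. In particular $\mu(x^+)\ge1/2$.

With $s=\|\Pi(x^+)-y\|$, inequality (5) at $w$ now yields
$$\mu(x^+)-\varphi_{x^+}(y)\le-\frac{\mu(w)}{26}s^2+13\sigma\delta s\le9(13\sigma\delta)^2 .$$
Therefore $1-\kappa(x^+,y)\le3042\,\sigma^2\delta^2\le\delta^2/26$. On the other hand, (5) at $x$ gives $1-\kappa(x,y)\ge\delta^2/26$. ∎

The next lemma shows that test (6) forces a decrease of $a_k$, although the algorithm cannot observe this quantity.

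**Lemma 4.** *For every $k$, $a_{k+1}\le(1-\beta_k/2)\,a_k$.*

*Proof.* We have $x_k-x_{k+1}=\beta_k(x_k-y_k)=\frac{\beta_k}{1-\beta_k}(x_{k+1}-y_k)$. Monotonicity of $\phi F$ at $x_k$ and $x_{k+1}$ therefore reads
$$\phi(x_{k+1})\,\ell_{x_{k+1}}(y_k)\le(1-\beta_k)\,\phi(x_k)\,\ell_{x_k}(y_k).$$
Dividing by $\omega_k(y_k)$ and using (6), we get $\phi(x_{k+1})\mu_k(x_{k+1})\le(1-\beta_k)a_k$. By Lemma 2, $\mu_{k+1}\le\mu_k/(1-\beta_k/2)$. Finally, $1-\beta_k\le(1-\beta_k/2)^2$. ∎

**Lemma 5.** *Let $k_0=\big\lceil\frac8{c_0}\ln_+\frac{\|F(x_0)\|}{Lr_0}\big\rceil$.*

*(i) If $0<b_k\le c_0/(1+L/\bar\mu_k)$ and $b_k\le2b_{k-1}$ for all $k$, then $\beta_k\ge b_k/2$.*

*(ii) For $k>k_0$, we have $a_k\le\dfrac{8L}{c_0(k-k_0)}$.*

*Proof.* By Lemma 3, $\beta_k\ge\min\{1/2,\,2\beta_{k-1},\,b_k/2\}$, and (i) follows by induction.

Since $a_k\le\bar\mu_k$ and $a_k$ decreases, we may take $b_k=c_0/(1+L/a_k)$. This gives $\beta_k\ge\frac{c_0}4\min\{1,a_k/L\}$. As $a_0\le\|F(x_0)\|/r_0$, Lemma 4 gives $a_{k_0}\le L$. For $k\ge k_0$ it gives $1/a_{k+1}\ge1/a_k+c_0/(8L)$, which proves (ii). ∎

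**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(a) If $\epsilon>0$, Algorithm 1 stops after*
$$O\Big(1+\frac{LR}{\epsilon}\sqrt{1+\ln\chi}+\ln\chi+\ln_+\frac{\|F(x_0)\|}{Lr_0}\Big)$$
*evaluations of $F$, with an absolute implied constant. It returns $x\in\mathcal C$ such that*
$$F(x)^T(x-v)\le\epsilon\max\{R,\|v-x\|\}\qquad(v\in\mathcal C). \tag{8}$$
*For $\mathcal C=\mathbb R^n$ this means $\|F(x)\|\le\epsilon$.*

*(b) If $\epsilon=0$, the algorithm either returns a point of $\Gamma$ or generates a sequence $\{x_k\}$ converging to one.*

*Proof.* (a) A point returned in Step 2 lies in $\Gamma$. At $x_k$, the right side of (5) is affine in $v$, and $\|\Pi_k(x_k)-z_k\|\le4r_k$. Hence
$$\ell_{x_k}(v)\le\bar\mu_kr_k\big(4r_k+8\|v-x_k\|\big), \tag{9}$$
so the test in Step 1 implies (8).

Put $Q'=12LR/\epsilon$. Let $j\ge8Q'/c_0$ be an integer, and suppose that the test in Step 1 fails for all $k\le k_0+2j$. For these $k$ we have $L/\bar\mu_k\le Q'r_k/R$. Since $r_k\ge r_{k-1}/2$, Lemma 5(i) gives
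$$\beta_k\,(1+Q'r_k/R)\ge c_0/2 . \tag{10}$$

Let $H$ be the sum of $\beta_k$ over $k_0+j\le k<k_0+2j$. Lemma 5(ii) gives $a_{k_0+j}\le L/Q'$, while the failed test gives $a_{k_0+2j}\ge L/(\chi Q')$. By Lemma 4, $H\le2\ln\chi$. Summing (10) over the same indices, and using the Cauchy–Schwarz inequality and Lemma 2, we get
$$\frac{c_0j}2\le H+\frac{Q'}R\sqrt H\Big(\sum_k\beta_kr_k^2\Big)^{1/2}\le2\ln\chi+2Q'\sqrt{2\ln\chi}.$$
This bounds the number of iterations as claimed.

Iteration $k$ makes at most $2+\log_2(\beta_{k-1}/\beta_k)$ trials, each with at most two evaluations. The logarithms telescope. By the argument for (10), every trial value is at least $c_0/(2+2Q')$. Thus backtracking adds only $O(1+\ln(1+Q'))$ evaluations beyond a constant number per iteration.

(b) Suppose the sequence is infinite. It is bounded by Lemma 2, and $\bar\mu_k\le\chi a_k\to0$. By (9), all its cluster points lie in $\Gamma$.

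If $\sum\beta_k<\infty$, then $\{x_k\}$ is Cauchy, because $\|y_k-x_k\|\le3R$. Otherwise $\liminf r_k=0$. Along a subsequence we then have $r_k\to0$ and $x_k\to\bar x\in\Gamma$, so $\omega_k(\bar x)\to0$ along it. By (7) the whole sequence $\omega_k(\bar x)$ tends to zero, and hence $x_k\to\bar x$. ∎

**Remark 2.** Suppose that $\mathcal C$ contains the ball of radius $\rho\le R$ about $x^*$. Taking $v=x^*-\rho F(x)/\|F(x)\|$ in (8) and using (4) gives $\|F(x)\|\le3\epsilon R/\rho$. So the constrained equation (1) is then solved at the accelerated order. If all solutions of (1) lie on the boundary, $\Gamma$ may contain points that are not zeros, and Theorem 1 concerns the variational inequality only.

## 4. A Worst-Case Test Problem

In this section $\mathcal C$ is the whole space, and the notation is independent of Sections 2 and 3. We write $\mathbf 1$ for a vector of ones.

**Definition 2.** A mapping $F^\circ:\mathbb R^N\to\mathbb R^N$ is a *chain at level $\epsilon^\circ$* if, for each $i\le N$, the condition $x_i=\dots=x_N=0$ implies that $\|F^\circ(x)\|\ge\epsilon^\circ$ and that $F^\circ_j(x)=0$ for all $j>i$.

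**Lemma 6.** *Let $F^\circ$ be a $\chi$-monotone, $L^\circ$-Lipschitz chain at level $\epsilon^\circ$, with a zero of norm at most $R^\circ$. If $Q\ge2L^\circ R^\circ/\epsilon^\circ$ and $n\ge2N$, then $\mathcal N(Q,\chi)\ge N$.*

*Proof.* Take the starting point to be $0$. Rescaling the argument and the value, we may assume $L^\circ=L$, $\epsilon^\circ=2\epsilon$ and $R^\circ\le R$. For any $n\times N$ matrix $U$ with orthonormal columns, $F(x)=UF^\circ(U^Tx)$ belongs to the class.

When the method names its $i$-th point, choose the $i$-th column of $U$ orthogonal to the first $i$ points and to the earlier columns. By the chain property, the value of $F$ at this point is determined by the first $i$ columns and has norm at least $2\epsilon$. The output of a method making fewer than $N$ evaluations is one of the first $N$ points that it names. ∎

### 4.1. Construction

Fix integers $m\ge1600$ and $K\ge1$ with
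$$\ln K\le\nu/4,\qquad\text{where }\nu=\sqrt m . \tag{11}$$
Put $N=Km$ and $T=12K$. We split $q\in\mathbb R^N$ into consecutive blocks $q_1,\dots,q_K\in\mathbb R^m$, and write $Y_b=\mathbf 1^Tq_b$.

Let $B$ be the $m\times m$ lower triangular matrix with $3/4$ on the diagonal and $1$ below it. Then
$$\xi^TB\xi=\tfrac12(\mathbf 1^T\xi)^2+\tfrac14\|\xi\|^2 . \tag{12}$$
Let $g(\tau)=e^{3\tau/4}$ for $\tau\le0$, and $g(\tau)=\min\{1,12/\tau\}$ for $\tau>0$. For $t\in[-T,0]$ define
$$\tau_b=t+12(b-1),\qquad\sigma_b=4e^{\tau_b},\qquad d_b=\nu g(\tau_b),\qquad D_b=\nu\int_{-\infty}^{\tau_b}g .$$
The numbers $\tau_b$ are spaced $12$ apart, and $g(\tau)^2e^{-\tau}\le e^{-|\tau|/2}$. Summing, we find
$$\sum_bd_b^2\le4m,\qquad\sum_bd_b^2/\sigma_b\le m . \tag{13}$$

Let $\alpha=1+1/\nu$. Put $\psi(q)=\nu\|Y\|_\alpha$ for $q\ge0$, and $\psi(q)=+\infty$ otherwise. For $v\in\mathbb R^N$, define $q=q(v,t)$ by
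$$v\in q+(\sigma_bBq_b+D_b\mathbf 1)_{b}+\partial\psi(q).$$
This is the resolvent of a maximal monotone operator. By Minty's theorem [18], $q$ exists, is unique, and is nonexpansive in $v$. A change of $t$ can be absorbed into $v$, so $q$ is locally Lipschitz in $(v,t)$.

Componentwise, $q\ge0$ and
$$q_b+\sigma_bBq_b+(\nu\pi_b+D_b)\mathbf 1\ge v_b,\quad\text{with equality where }q\text{ is positive}. \tag{14}$$
Here $\pi_b=(Y_b/\|Y\|_\alpha)^{1/\nu}$ if $q\ne0$, and $|\pi_b|\le1$ in all cases. Finally, put
$$W=\sum_bd_bY_b,\qquad E(v,t)=\tfrac12\|q\|^2+W-m(2+t/T).$$

The equation $E=0$ will determine $t$, and $e^t$ will be the main factor of the weight. Each term has a separate role:

- The matrix $B$ reveals the coordinates of a block one at a time.
- The offsets $D_b$ keep the later blocks silent.
- The term $\psi$ makes a block with small $Y_b$ react weakly to changes of $t$. This keeps the direction of $q$ Lipschitz even where $t$ varies very quickly.

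### 4.2. Linearization and monotonicity

Fix $(v,t)$ with $q\ne0$. Delete the coordinates where $q$ vanishes, and the blocks that become empty. Principal submatrices of $B$ have the same form as $B$, so we keep the symbols $B$ and $\mathbf 1$. Put $h_b=Y_b/\pi_b$. Let $d_b'$ be the right derivative of $\nu g$ at $\tau_b$, so that $d_b'\le\frac34d_b$.

Given $(\dot v,\dot t)$, consider the following linear system in $(\dot q,\zeta,\theta)$, where $\dot Y_b=\mathbf 1^T\dot q_b$:
$$\dot q_b+\sigma_bB(\dot q_b+\dot t\,q_b)+(\zeta_b+d_b\dot t\,)\mathbf 1=\dot v_b,\qquad h_b\zeta_b=\dot Y_b-\theta Y_b,\qquad\sum_bY_b\zeta_b=0 . \tag{15}$$
For a solution, set
$$\dot E=q^T\dot q+\sum_bd_b\dot Y_b+\dot t\,\Big(\sum_bd_b'Y_b-\frac mT\Big).$$

**Lemma 7.** *System (15) has a unique solution, and*
$$\dot v^T(\dot q+\dot t\,q)-\dot t\,\dot E\ \ge\ \|\dot q\|^2+\sum_bh_b\zeta_b^2+\frac12\sum_b\sigma_b(\dot Y_b+\dot t\,Y_b)^2+\dot t^{\,2}\Big(\frac mT+\frac W4\Big). \tag{16}$$
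*Along any locally Lipschitz path $(v(s),t(s))$, for almost every $s$, either $q$ and its derivative both vanish, or the derivatives of $q$ and $E$ are $\dot q$ (extended by zeros) and $\dot E$.*

*Proof.* Multiply the first equation of (15) by $\xi_b=\dot q_b+\dot t\,q_b$ and sum over $b$. The other two equations give $\sum_b\zeta_b\mathbf 1^T\xi_b=\sum_bh_b\zeta_b^2$. Hence the left side of (16) equals
$$\|\dot q\|^2+\sum_bh_b\zeta_b^2+\sum_b\sigma_b\xi_b^TB\xi_b+\dot t^{\,2}\Big(\frac mT+\sum_b(d_b-d_b')Y_b\Big).$$
Now (12) gives (16). For zero data, (16) forces $\dot q=0$ and $\zeta=0$, and then $\theta=0$. The system is square, so it is uniquely solvable.

Along a path, consider a point where $v,t,q$ and all the $d_b$ are differentiable. A vanishing coordinate of $q$ is at a minimum, so its derivative is zero. The other coordinates satisfy (14) with equality nearby. Differentiating these equalities gives (15), with $\zeta_b$ the derivative of $\nu\pi_b$ and $\theta$ the derivative of $\ln\|Y\|_\alpha$. The last equation of (15) holds because $\sum_b\pi_bY_b=\|Y\|_\alpha$ and $\sum_b\pi_b\dot Y_b=\theta\|Y\|_\alpha$. ∎

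Taking $\dot v=0$ and $\dot t=1$ shows that $E(v,\cdot)$ decreases at a rate of at least $m/T$. Define $t(v)=0$ if $E(v,0)\ge0$, and $t(v)=-T$ if $E(v,-T)\le0$. Otherwise let $t(v)$ be the root of $E(v,\cdot)$. Then $t(v)$ is locally Lipschitz.

The test problem is
$$F^\circ(x)=-\frac qM,\qquad v=13\nu\mathbf 1-x,\quad q=q(v,t(v)),\quad M=\min\big\{\sqrt T,\ \max\{1,\|q\|\}\big\}. \tag{17}$$
It vanishes at $x=13\nu\mathbf 1$, a point of norm $13m\sqrt K$.

**Lemma 8.** *The mapping $F^\circ$ is $e^{14K}$-monotone.*

*Proof.* Let $G=e^tMF^\circ=-e^tq$. Along a line in $x$, we have $\dot t\,\dot E=0$ almost everywhere. Indeed, $E$ vanishes identically near a point with $-T<t<0$, and $\dot t=0$ at a point of differentiability where $t$ is extremal. By (16),
$$\dot G^T\dot x=e^t\,\dot v^T(\dot q+\dot t\,q)\ge0 .$$
Integration shows that $G$ is monotone. The factor $e^tM$ lies in $[e^{-T},\sqrt T]$, and $\sqrt T\,e^T\le e^{14K}$. ∎

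### 4.3. Lipschitz continuity

Inequality (16) bounds the response of $q$ to a change of $t$ by the square root of $-\dot E$. When $\|q\|$ is large we need a linear bound. This is the main estimate of the construction.

**Lemma 9.** *Suppose that $\nu\le\|q\|\le2\nu$. Let $(\dot q,\zeta,\theta)$ solve (15) with $\dot v=0$ and $\dot t=1$, and put $J=-\dot E$. Then $\|\dot q\|\le C_1J$ for an absolute constant $C_1$.*

*Proof.* By (16),
$$J\ge\|\dot q\|^2+\sum_bh_b\zeta_b^2+\frac12\sum_b\sigma_b(\dot Y_b+Y_b)^2+\frac mT+\frac W4 . \tag{18}$$
If $J\ge1/32$, then $\|\dot q\|\le\sqrt J\le6J$. So assume $J<1/32$.

*Step 1: the size of $h_b$.* Put $\eta=e^{-\nu/2}$. If $\pi_b\ge1/e$, then $h_b\le eY_b$. Otherwise
$$h_b=\|Y\|_\alpha\pi_b^{\nu-1}\le2Ne^{1-\nu}\le\eta,$$
by (11) and $m\ge1600$. Also $K^2\eta\le1$ by (11). Thus
$$h_b\le eY_b+\eta,\qquad K\nu\eta\le\nu/K\le12J . \tag{19}$$
Since $Y_b\le2m$, we have $h_b+m\le8m$. Since $q\ge0$, we have $\sum_bY_b^2\ge\|q\|^2\ge m$. Therefore
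$$\sum_b\frac{Y_b^2}{h_b+m}\ge\frac18 . \tag{20}$$

*Step 2: two consequences of (18).* From $\theta Y_b=\dot Y_b-h_b\zeta_b$ and the Cauchy–Schwarz inequality,
$$\theta^2Y_b^2\le(m+h_b)\big(\|\dot q_b\|^2+h_b\zeta_b^2\big).$$
With (18) and (20), this gives $\theta^2\le8J\le1/4$. In the same way,
$$(1+\theta)^2Y_b^2\le\Big(\frac2{\sigma_b}+h_b\Big)\Big(\frac{\sigma_b}2(\dot Y_b+Y_b)^2+h_b\zeta_b^2\Big),$$
and hence
$$V:=\sum_b\frac{\sigma_bY_b^2}{1+\sigma_bh_b}\le8J . \tag{21}$$

*Step 3: solving one block.* Put
$$A_b=I+\sigma_bB,\qquad u_b=A_b^{-1}\mathbf 1,\qquad\rho_b=\mathbf 1^Tu_b,\qquad f_b=\sigma_bA_b^{-1}Bq_b=q_b-A_b^{-1}q_b .$$
Subtracting consecutive rows of $A_bu_b=\mathbf 1$ shows that the entries of $u_b$ form a geometric progression. Its first term is $(1+3\sigma_b/4)^{-1}$ and its ratio is
$$\gamma_b=\frac{1-\sigma_b/4}{1+3\sigma_b/4}\in\big(-\tfrac13,1\big).$$
Thus $\sigma_b\rho_b=1-\gamma_b^{\,j}$, where $j\le m$ is the size of the block. Also $\|u_b\|^2\le u_b^TA_bu_b=\rho_b\le\nu\|u_b\|$. It follows that
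$$0<\sigma_b\rho_b\le\tfrac43,\qquad\|u_b\|_1\le3\rho_b,\qquad\|u_b\|^2\le\rho_b\le m . \tag{22}$$
The entries of $Bq_b$ lie in $[0,Y_b]$, we have $\|A_b^{-1}\|\le1$, and $A_b^{-T}\mathbf 1$ is $u_b$ in reverse order. Therefore
$$\|f_b\|\le\min\{2,\nu\sigma_b\}\,Y_b,\qquad|\mathbf 1^Tf_b|\le3\rho_b\sigma_bY_b . \tag{23}$$
The first two equations of (15) give
$$\zeta_b=-\frac{\mathbf 1^Tf_b+\rho_bd_b+\theta Y_b}{h_b+\rho_b},\qquad\dot q_b=-f_b-\frac{h_bd_b-\mathbf 1^Tf_b-\theta Y_b}{h_b+\rho_b}\,u_b . \tag{24}$$

*Step 4: a linear bound for $\theta$.* Let $S=\sum_bY_b^2/(h_b+\rho_b)$. By (20) and (22), $S\ge1/8$. By (22) again,
$$\frac{\rho_b}{h_b+\rho_b}\le\frac{4/3}{1+\sigma_bh_b}.$$
Insert (24) into $\sum_bY_b\zeta_b=0$, and use (18), (21) and (23). This gives
$$|\theta|\,S\le W+4V\le36J .$$

*Step 5: summation.* The terms of $\dot q$ in (24) that contain $\theta$ form a vector of norm at most $|\theta|\sqrt S\le36\sqrt8\,J$. By (22) and (23), the other terms of $\dot q_b$ have norm at most
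$$\|f_b\|+3h_bd_b+3\sigma_b\|u_b\|Y_b\le3h_bd_b+14\min\{1,\nu\sigma_b\}\,Y_b .$$
By (18) and (19), $\sum_bh_bd_b\le eW+K\nu\eta=O(J)$. For the last term we distinguish three cases.

- If $\tau_b\le0$, then $\nu\sigma_b\le4d_b$.
- If $0<\tau_b\le\nu$, then $1\le d_b$.
- If $\tau_b>\nu$, then $1/\sigma_b\le\eta$. So either $Y_b\le\eta$, or $h_b+1/\sigma_b\le5Y_b$ and hence $Y_b\le5\sigma_bY_b^2/(1+\sigma_bh_b)$.

Consequently $\sum_b\min\{1,\nu\sigma_b\}Y_b\le4W+5V+K\eta=O(J)$. ∎

**Lemma 10.** *The mapping $F^\circ$ is $C_2$-Lipschitz for an absolute constant $C_2\ge1$.*

*Proof.* Consider a line in $x$ with unit speed, and a point of it where $q\neq0$ and the derivatives are given by Lemma 7. We claim that $\|\dot q\|=O(M)$. If $\dot t=0$, then (16) gives $\|\dot q\|\le1$. Otherwise $-T<t<0$, so $E=\dot E=0$ and $\|q\|\le2\nu$.

By linearity, $\dot q=\dot q^{\,I}+\dot t\,\dot q^{\,II}$ and $0=\dot E^{I}-\dot t\,J$. Here $I$ refers to the data $(\dot v,0)$, $II$ refers to the data $(0,1)$, and $J=-\dot E^{II}$. From (16), $\|\dot q^{\,I}\|\le1$ and $\sum_b\sigma_b(\dot Y_b^{I})^2\le1$. By (13), $|\dot E^I|\le\|q\|+\nu\le3\nu$. Therefore
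$$\|\dot q\|\le1+3\nu\,\|\dot q^{\,II}\|/J .$$

Inequality (18) holds for every $q\ne0$, and it gives $\|\dot q^{\,II}\|/J\le J^{-1/2}$. We obtain three bounds.

- Since $J\ge m/T$, we always have $\|\dot q\|\le1+3\sqrt T$.
- If $\|q\|\le\nu$, then $E=0$ gives $W\ge m/2$. Hence $J\ge m/8$ and $\|\dot q\|\le10$.
- If $\|q\|\ge\nu$, Lemma 9 gives $\|\dot q\|\le1+3C_1\|q\|$.

Together they prove the claim. Almost everywhere, either $\dot M=0$, or $M=\|q\|$ and $|\dot M|\le\|\dot q\|$. So the derivative of $q/M$ has norm at most $2\|\dot q\|/M=O(1)$. Integration along the line completes the proof. ∎

### 4.4. The lower bound

**Lemma 11.** *The mapping $F^\circ$ is a chain at level $2/5$.*

*Proof.* Suppose that $x_i=\dots=x_N=0$, and let coordinate $i$ lie in block $k$. All these coordinates of $v$ equal $13\nu$.

We first show that $\tau_k\ge0$. Suppose $\tau_k<0$. Then $t<0$, so $E\le0$, which gives $\|q\|\le2\nu$ and $W\le2m$. Moreover, $\sigma_kY_k\le4d_kY_k/\nu\le8\nu$ and $D_k\le\frac43\nu$. Coordinate $i$ of (14) then gives
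$$13\nu\le2\nu+8\nu+\nu+\tfrac43\nu,$$
a contradiction.

Since $\tau_k\ge0$, we have $t>-T$, and so $E\ge0$. By (13), $W\le2m\|q\|$. Thus $\frac12\|q\|^2+2m\|q\|\ge m$, which forces $\|q\|\ge2/5$. Hence $\|F^\circ(x)\|\ge2/5$.

For $b>k$ we have $\tau_b\ge12$ and $D_b>13\nu$, so $q_b=0$ by (14). Finally, suppose that a coordinate $j>i$ of $q$ in block $k$ is positive. Entry $j$ of $Bq_k$ exceeds entry $i$ by at least one quarter of coordinate $i$ of $q$. As $\sigma_k\ge4$, the left side of (14) is strictly larger at $j$ than at $i$. But it equals $13\nu$ at $j$ and is at least $13\nu$ at $i$, a contradiction. ∎

**Theorem 2.** *There are absolute constants $c,C,Q_0>0$ with the following property. Let $Q=LR/\epsilon\ge Q_0$, $n\ge Q^2$ and $\chi\ge1$. Consider the $L$-Lipschitz, $\chi$-monotone mappings on $\mathbb R^n$ that have a zero within distance $R$ of the starting point. Then the deterministic evaluation complexity of reaching $\|F(x)\|\le\epsilon$ satisfies (3). In particular,*
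$$\mathcal N(Q,\chi)=\Theta\Big(\frac{LR}\epsilon\sqrt{1+\ln\chi}\Big)\qquad\text{whenever }\ \ln\chi\le\frac{Q^2}{\ln^4Q}.$$

*Proof. Upper bound.* If $\ln\chi\le Q^2$, apply Theorem 1 with $r_0=R$ and with $\sqrt2R$ in place of $R$. Since $\|F(x_0)\|\le LR$ and $\ln\chi\le Q\sqrt{\ln\chi}$, the cost is $O(Q\sqrt{1+\ln\chi})$.

For larger $\chi$, use the extragradient method with step $1/(2L)$. Its standard estimate needs only (4) and Lipschitz continuity [4, 16], and reads
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{3\|F(x_k)\|^2}{16L^2}.$$
This gives $O(Q^2)$ evaluations.

*Lower bound.* Suppose first that $\ln\chi<14$. Take $N=\lfloor Q/4\rfloor$ and the mapping with components $x_1-1,\ x_2-x_1,\ \dots,\ x_N-x_{N-1}$. It is monotone and $2$-Lipschitz, and it vanishes at $\mathbf 1$. Its components sum to $-1$ when $x_N=0$, so it is a chain at level $N^{-1/2}$. Lemma 6 gives $\mathcal N\ge\lfloor Q/4\rfloor$.

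Now suppose that $\ln\chi\ge14$. Put $c_1=1/(65C_2)$ and
$$K=\Big\lfloor\min\Big\{\frac{\ln\chi}{14},\ \Big(\frac{c_1Q}{128\ln^2Q}\Big)^2\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_1Q}{\sqrt K}\Big\rfloor .$$
For large $Q_0$ we have $K\ge1$, $m\ge64\ln^2Q\ge1600$ and $2Km\le Q^2$. Also $\ln K\le2\ln Q\le\sqrt m/4$, so (11) holds.

By Lemmas 8, 10 and 11, the mapping (17) is a $\chi$-monotone chain with $2L^\circ R^\circ/\epsilon^\circ=65C_2m\sqrt K\le Q$. Lemma 6 gives
$$\mathcal N(Q,\chi)\ge Km\ge\tfrac12c_1Q\sqrt K,$$
which is the left side of (3). ∎

## 5. Conclusion

For deterministic methods on unconstrained problems in high dimension, an unknown weight of range $\chi$ multiplies the optimal cost of a Lipschitz monotone equation by $\Theta(\sqrt{1+\ln\chi})$. This holds from the accelerated order $Q$ up to $Q^2/\ln^2Q$. Algorithm 1 attains the bound without selecting or estimating a line-search weight. Two questions remain open here: whether the factor $\ln^2Q$ for the largest weights can be removed, and whether the lower bound extends to randomized methods. The results concern worst-case evaluation counts. The constants have not been optimized, and no claim is made about numerical performance.
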